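# Optimal Streaming Ratios for Fair $k$-Center Clustering in Normed Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent streaming algorithms for Euclidean fair $k$-center improve on their metric counterparts through one geometric fact: for some $\lambda<2$, a unit ball contains only boundedly many points at pairwise distance more than $\lambda$. We ask in which normed spaces geometry helps a one-pass algorithm, and whether this fact is necessary. Let $\tau(X)$ be the best ratio attainable in a normed space $X$ with memory independent of the stream length. Let $K(X)$ be the critical value of $\lambda$, known as the finite Kottman constant. We prove that
$$2K(X)-1\le\tau(X)\le 1+K(X).$$
Hence a ratio below $3$ is attainable if and only if $X$ is P-convex, a property introduced by Kottman in 1970 to study reflexivity. The upper bound is exact in $\ell_p$ for $1\le p\le 7/4$ and for $p\ge4$, but it is not exact in Euclidean space. There the optimal ratio is an explicit constant $\kappa\approx2.4102$, strictly below $1+\sqrt2$, and no infinite-dimensional space admits a smaller ratio.

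## 1 Introduction

Fair $k$-center is a standard model of data summarization. The input points are divided into groups, and each group has a quota. The task is to choose input points as centers, within the quotas, so that the largest distance from a point to its nearest center is as small as possible. A streaming algorithm faces an extra difficulty: it may discard a point that later turns out to be an essential center.

Lin, Jia, Guo and Chen [15] address this difficulty in Euclidean space with $\lambda$-independent center sets. They use the fact that an optimal cluster contains at most $h$ points at pairwise distance more than $\sqrt{2+2/h}$ times its radius. This bound does not depend on the dimension, and it is the only Euclidean property their algorithms need.

Is such a packing bound just one way to exploit a norm, or is it the only way? We show that it is the only way. In a norm with no such bound, no one-pass algorithm with bounded memory beats the ratio available in every norm. We then determine exactly how much can be gained in Euclidean space and in most $\ell_p$ spaces.

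### 1.1 Related Work

**Fair $k$-Center in Streams.** Kleindessner et al. [13] introduced the problem for data summarization. Offline, it has a polynomial-time $3$-approximation [11]; for a matching hardness result see [17]. Two passes give ratio $3+\epsilon$ [6, 12]. In one pass, Kale [12] obtained $7+\epsilon$ and Guo et al. [9] obtained $5+\epsilon$. In Euclidean space, Lin et al. [15] obtained $4.42$ in polynomial time, and $1+2\sqrt2+\epsilon\approx3.828$ in time exponential in $k$. Their packing argument extends one of Nagarajan et al. [16].

**Streaming Lower Bounds.** In general metrics, a ratio below $2$ requires linear memory even for one center [8]. Any bounded ratio for the fair problem requires $\Omega(k^2)$ bits [12]. Agarwal and Sharathkumar [2] hid a point among nearly orthogonal vectors to prove lower bounds for Euclidean extent problems; see also [10]. We iterate this idea, using a variant of the chained index problem of Cormode et al. [7].

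**Packing in Normed Spaces.** Kottman [14] defined P-convexity. He proved that uniformly convex spaces and uniformly smooth spaces are P-convex, and that P-convex Banach spaces are reflexive. The associated constants are studied in [5, 18]. Our use of Ramsey's theorem to regularize a sequence of vectors follows Brunel and Sucheston [4].

### 1.2 Our Contribution

- We prove $2K(X)-1\le\tau(X)\le1+K(X)$ for every normed space $X$ (Theorems 1 and 2). Thus $\tau(X)<3$ exactly when $X$ is P-convex. In every other space, ratio $3-\epsilon$ requires $\Omega_\epsilon(n)$ bits.
- We prove $\tau(\ell_p)=1+2^{1/p}$ for $1\le p\le7/4$, and $\tau(\ell_p)=1+2^{1-1/p}$ for $4\le p<\infty$ (Theorem 3).
- We prove $\tau(\ell_2)=\kappa$, where $\kappa\in(2.4101,2.4103)$ is defined by (3) below (Theorems 4 and 5). Ratio $\kappa+\epsilon$ is achieved deterministically in every dimension. Ratio $\kappa-\epsilon$ requires $\Omega(\sqrt n)$ bits, already for $k=6$ and dimension $O(\epsilon^{-2}\log n)$.

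Our algorithms use memory exponential in $k$, whereas those of [15] use polynomial memory. Our lower bounds are unconditional, hold for randomized algorithms, and allow any dependence on $k$.

## 2 Preliminary

Let $X\ne\{0\}$ be a real normed space. We write $d(x,y)=\|x-y\|$, and $B(x,r)$ for the closed ball of radius $r$ around $x$.

### 2.1 Problem Statement

The input is a stream $S=S_1\cup\dots\cup S_m$ of $n$ points of $X$, each labelled with its group. The quotas $k_1,\dots,k_m$ sum to $k$. A set $C\subseteq S$ is *fair* if $|C\cap S_l|\le k_l$ for all $l$. Its cost is $\max_{x\in S}d(x,C)$, and $r^*$ is the minimum cost of a fair set.

The algorithm knows the quotas and bounds $0<r_{\min}\le r^*\le r_{\max}$. The number $\alpha=r_{\max}/r_{\min}$ plays the role of the aspect ratio in [15].

**Definition 1.** A one-pass algorithm has *bounded memory* if its state between arrivals consists of at most $M$ input points and $M$ bits, where $M$ does not depend on the stream. The *threshold* $\tau(X)$ is the infimum of all $R\ge1$ such that, for all quotas and all bounds on $r^*$, some bounded-memory algorithm returns a fair set of cost at most $Rr^*$ with probability at least $2/3$.

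For $X=\ell_p$, an upper bound on $\tau(X)$ applies to all finite dimensions at once, with a number of stored points independent of the dimension.

### 2.2 $\lambda$-Independent Sets in Normed Spaces

A set is *$\lambda$-independent* if its pairwise distances exceed $\lambda$. The $\lambda$-independent center sets of [9, 15] are the maximal such subsets of the input.

**Definition 2.** $K(X)$ is the supremum of all $\lambda\ge0$ for which the unit ball of $X$ contains arbitrarily large finite $\lambda$-independent sets. The space is *P-convex* if $K(X)<2$.

We always have $K(X)\le2$.

**Lemma 1.** For every $\lambda>K(X)$ there is an integer $h$ such that, whenever $r^*\le1$, every $\lambda$-independent subset of $S$ has at most $hk$ points.

*Proof.* Let $h$ be the largest size of a $\lambda$-independent subset of a unit ball. The set $S$ is covered by $k$ unit balls. ∎

### 2.3 Guessing in a Stream

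An *$R$-test* for a radius $r$ is a one-pass procedure that also reads a string of at most $A$ bits, called the *guess*. It must satisfy two conditions:

1. For every guess, it either fails or returns a fair set of cost at most $Rr$.
2. If $r^*\le r$, then for some guess it does not fail.

Run a test in parallel for all guesses and all radii $r_{\min}(1+\epsilon)^j\le(1+\epsilon)r_{\max}$, and return a solution for the smallest successful radius. This is a $(1+\epsilon)R$-approximation that uses $O(2^A\epsilon^{-1}\log2\alpha)$ copies of the test. Guessing which optimal cluster contains a stored point goes back to Bădoiu et al. [3]. Accumulating distance constraints on each center is also the approach of Abbasi et al. [1].

When describing a test, we scale so that $r=1$. We create $k$ *slots*, of which $k_l$ belong to group $l$. A slot $i$ is *open* until it is *filled* with a point $f_i$ of its group. The set of points that fill slots is always fair.

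To verify the second condition, we fix an optimal solution and assign its centers to distinct slots of their groups. We write $c_i$ for the center assigned to slot $i$. The guess identifies the unused slots, which are discarded. We may construct the rest of the guess during the run, with knowledge of the $c_i$.

## 3 Streaming Fair $k$-Center in General Normed Spaces

In this section, we first give an algorithm with ratio close to $1+K(X)$. We then describe a configuration that forces large memory, and find it in every space with large $K(X)$. Finally, we show that the algorithm is optimal in most $\ell_p$ spaces.

### 3.1 The Parameterized Streaming Algorithm

**Theorem 1.** For $\lambda>K(X)$ and $h$ as in Lemma 1, there is a deterministic one-pass $(1+\epsilon)(1+\lambda)$-approximation that stores $(2k)^{O(hk)}\epsilon^{-1}\log2\alpha$ points. Hence $\tau(X)\le1+K(X)$.

*Proof.* We give a $(1+\lambda)$-test. It keeps a set of *pivots*, each labelled with a slot, and a list of *candidates* for each slot. The guess specifies the labels of the successive pivots and, for each slot, the position in its list of the candidate that fills it. An arriving point $x$ is processed in two steps.

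1. For each open slot $i$ of the group of $x$, append $x$ to the list of $i$ if it is within distance $1$ of all pivots labelled $i$ and farther than $\lambda$ from all earlier candidates of $i$. If $x$ takes the guessed position, fill slot $i$ with it.
2. If $x$ is farther than $1+\lambda$ from all chosen centers and farther than $\lambda$ from all pivots, make it a pivot.

The test fails if the pivot set or some list exceeds $hk$ points. At the end, it returns the chosen centers if every pivot is within distance $1$ of one of them, and fails otherwise. A returned set has cost at most $1+\lambda$ by Step 2.

Suppose that $r^*\le1$. The pivot set and all lists are $\lambda$-independent, so by Lemma 1 none exceeds its limit. Let the guess fill slot $i$ with its first candidate in $B(c_i,\lambda)$. Let it label each pivot $x$ with a slot $i$ such that $d(x,c_i)\le1$.

If slot $i$ is still open when $c_i$ arrives, then $c_i$ passes the checks of Step 1 and fills it. So all slots are eventually filled. When a pivot $x$ receives label $i$, slot $i$ is open, since otherwise $d(x,f_i)\le1+\lambda$. Thus $f_i$ is chosen later, and Step 1 ensures $d(x,f_i)\le1$. The test therefore succeeds.

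There are at most $2^k(hk)^kk^{hk}$ guesses, and each copy stores $O(hk^2)$ points. ∎

### 3.2 Hiding a Chain of Centers

An optimal center can be hidden among many similar points. Those points must be covered by another optimal center, which would help the algorithm, so that center must be hidden too. This leads to the following definition.

We view the strings over $[N]$ of length at most $L$ as a rooted tree. We write $\sigma|j$ for the prefix of $\sigma$ of length $j$. Siblings are distinct strings with the same parent.

**Definition 3.** Let $N\ge2$. An *$(L,N,R)$-tree* in $X$ assigns a point $p_\sigma$ to every such string, so that:

1. The children of each inner node $\sigma$ receive distinct points of $B(p_\sigma,1)$.
2. For every leaf $\sigma$ and every choice of siblings $\pi_j$ of $\sigma|j$, for $j\in[L]$, there is a *witness* $x\in B(p_\sigma,1)$ at distance at least $R$ from each of $p_\emptyset,p_{\pi_1},\dots,p_{\pi_L}$.

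**Lemma 2.** Suppose that $X$ contains an $(L,N,R)$-tree that uses at most $w\le N^L$ witnesses per leaf. Consider $L+2$ groups, each with quota $1$. Every one-pass algorithm with ratio below $R$ and success probability $2/3$ needs at least $N/(13L^2)$ bits of memory. This holds for streams with $n\le LN+w+3$ and $1\le r^*\le L+1$, drawn from a fixed set of $N^{O(L)}$ points.

In particular, if such trees exist for fixed $L,R$ and infinitely many $N$, then $\tau(X)\ge R$.

*Proof.* Fix points $y,y'$ with $d(y,y')=1$, both farther than $R+1$ from all tree points and witnesses. For a leaf $\sigma$ and strings $z^1,\dots,z^L\in\{0,1\}^N$, stream the following groups in order:

- group $0$ consists of $p_\emptyset$;
- for $j\in[L]$, group $j$ contains the point of the $i$-th child of $\sigma|(j-1)$ whenever $z^j_i=1$;
- group $L+1$ consists of $y$, $y'$ and the witnesses of $\sigma$.

The pair $y,y'$ forces $r^*\ge1$, and the solution $\{p_\emptyset,y\}$ gives $r^*\le L+1$. Say that the algorithm *accepts* if it outputs $p_{\sigma|j}$ as the center from group $j$ for some $j\in[L]$.

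Suppose that $z^j_{\sigma_j}=1$ for all $j$. Then $y$ and the points on the path to $\sigma$ form a solution of cost $1$. A solution of cost below $R$ must spend the last quota on $y$ or $y'$. By Definition 3, it must also contain $p_{\sigma|j}$ from some group $j\in[L]$. So the algorithm accepts with probability at least $2/3$. If instead $z^j_{\sigma_j}=0$ for all $j$, these points are absent from their groups, and it accepts with probability at most $1/3$.

Let $\mathcal D_j$ be the uniform distribution on $(\sigma,z^1,\dots,z^L)$, conditioned on $z^i_{\sigma_i}=1$ for $i\le j$ and $z^i_{\sigma_i}=0$ for $i>j$. For some $j$, the acceptance probabilities under $\mathcal D_j$ and $\mathcal D_{j-1}$ differ by at least $1/(3L)$. Fix the random coins and all $(\sigma_i,z^i)$ with $i\ne j$ so that this difference is preserved. The state $Z$ after group $j$ is now a function of $z=z^j$, and acceptance is a function of $(Z,\sigma_j)$.

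For uniform $z$, let $\Delta_i$ be the total variation distance between the laws of $Z$ given $z_i=0$ and given $z_i=1$. The mean of the $\Delta_i$ is at least $1/(3L)$. Independence of the bits and Pinsker's inequality give
$$H(Z)\ge\sum_i I(z_i;Z)\ge\sum_i\frac{\Delta_i^2}{2\ln2}\ge\frac{N}{13L^2}.$$

On these streams, the state of a bounded-memory algorithm can be encoded in $O(ML\log N)$ bits. This proves the last claim. ∎

### 3.3 The Packing Bound Is Necessary

We must build a tree from nothing more than a large $\lambda$-independent set. Such a set controls the norms of differences, whereas a tree involves longer sums. We control those sums through the norming functionals of the differences.

**Theorem 2.** Every normed space satisfies $\tau(X)\ge2K(X)-1$. More precisely, for $0<\epsilon<1$, ratio $2K(X)-1-\epsilon$ requires $\Omega_\epsilon(n)$ bits for some $k=O(1/\epsilon)$ and infinitely many $n$.

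*Proof.* We may assume $K(X)>1$. Fix $1<\lambda<K(X)$, $\eta>0$ and $N$. Take a sufficiently long $\lambda$-independent sequence $(e_a)$ in the unit ball. For $a<b$, the Hahn–Banach theorem gives a functional $\varphi_{ab}$ of norm $1$ with $\varphi_{ab}(e_a-e_b)>\lambda$.

For any functional $\psi$ of norm $1$ and any $e,e'$ in the unit ball,
$$\psi(e-e')>\lambda\quad\Longrightarrow\quad\psi(e)>\lambda-1\ \text{ and }\ \psi(2e-e')>2\lambda-1.\tag{1}$$

Color each triple $a<b<c$ according to whether $\varphi_{ac}(e_b)\le0$. By Ramsey's theorem, we may pass to a long subsequence on which the color is constant. Reversing the sequence and negating all functionals preserves their defining property and flips this sign. So we may assume
$$\varphi_{ac}(e_b)\le0\qquad\text{for all }a<b<c.\tag{2}$$
A second application of Ramsey's theorem leaves one of two cases.

*Case 1: $\varphi_{bc}(e_a)\le\eta$ for all $a<b<c$.* Take $L=2$ and set
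$$p_\emptyset=0,\qquad p_i=-e_i,\qquad p_{ij}=e_{N+j}-e_i.$$
For the leaf $ij$, put $b=N+j$ and use the witness $x=p_{ij}+e_b=2e_b-e_i$. Let $\psi=-\varphi_{ib}$. There are three distances to check.

- For the root, (1) gives $\psi(x)>2\lambda-1$.
- For a sibling $i'$ of $i$, we have $x-p_{i'}=x+e_{i'}$. If $i'<i$, the case assumption gives $\psi(e_{i'})\ge-\eta$. If $i'>i$, then (2) gives $\psi(e_{i'})\ge0$. Hence $d(x,p_{i'})>2\lambda-1-\eta$.
- For a sibling $ij'$ of $ij$, we have $x-p_{ij'}=2e_b-e_{N+j'}$. Its norm exceeds $2\lambda-1$ by (1), applied to the functional of this pair or its negative.

*Case 2: $\varphi_{bc}(e_a)>\eta$ for all $a<b<c$.* Take $L=1+\lceil1/\eta\rceil$. Index the sequence by the nodes of the tree in depth-first preorder, followed by one more index $\infty$. Set
$$p_\sigma=\sum_{j=1}^{|\sigma|}e_{\sigma|j}.$$
For a leaf $\sigma$, use the witness $x=p_\sigma+e_\sigma$. If $\pi$ is a sibling of $\sigma|j$, then
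$$x-p_\pi=(2e_\sigma-e_\pi)+\sum_{i=j}^{L-1}e_{\sigma|i}.$$

- If $\pi$ precedes $\sigma|j$, every index in the sum lies between $\pi$ and $\sigma$. By (2), the functional $-\varphi_{\pi\sigma}$ is nonnegative on the sum.
- If $\pi$ follows $\sigma|j$, it also follows $\sigma$, and every index in the sum precedes $\sigma$. By the case assumption, $\varphi_{\sigma\pi}$ is nonnegative on the sum.

Either way, (1) gives $d(x,p_\pi)>2\lambda-1$. For the root,
$$\varphi_{\sigma\infty}(x)>2(\lambda-1)+(L-1)\eta\ge2\lambda-1.$$

Both cases give an $(L,N,2\lambda-1-\eta)$-tree with one witness per leaf. One of the two values of $L$ occurs for infinitely many $N$. Apply Lemma 2 with $\eta=\epsilon/2$ and $\lambda>K(X)-\epsilon/4$. ∎

**Corollary 1.** If $X$ is P-convex, then $\tau(X)<3$. Otherwise $\tau(X)=3$.

By Kottman's results quoted in Section 1.1, every uniformly convex or uniformly smooth space has threshold below $3$, and every non-reflexive Banach space has threshold $3$. The threshold is also sensitive to renorming. The norm $\max\{\|x\|_2,\sup_{i,j}|x_i-x_j|\}$ is within a factor $\sqrt2$ of the Euclidean norm. Its standard basis vectors have norm $1$ and pairwise distance $2$, so its threshold is $3$.

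### 3.4 Exact Ratios in $\ell_p$

**Theorem 3.** Let $K_p=\max\{2^{1/p},2^{1-1/p}\}$. Then $\tau(\ell_p)\le1+K_p$ for all $1\le p<\infty$, with equality if $p\le7/4$ or $p\ge4$.

*Proof.* The bound $K(\ell_p)\le K_p$ is classical [18], and we recall its proof. Under uniform probability measures, the map $(y_i)_{i\le N}\mapsto(y_i-y_j)_{i,j\le N}$ has norm at most $2,\sqrt2,2$ on $L_1,L_2,L_\infty$, respectively. By the Riesz–Thorin theorem, it has norm at most $K_p$ on $L_p$. Summing over coordinates, a $\lambda$-independent set of $N$ points in the unit ball of $\ell_p$ satisfies $(1-1/N)\lambda^p\le K_p^p$. Theorem 1 now gives the upper bound.

For the lower bound, take $L=3$ and $p_\sigma=\sum_je_{\sigma|j}$. If $p\le7/4$, let the $e_\sigma$ be distinct standard basis vectors. If $p\ge4$, let them be independent uniform signs on a finite probability space, whose $L_p$ space embeds isometrically in $\ell_p$. In both cases they are unit vectors at pairwise distance $K_p$.

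Given a leaf $\sigma$ and siblings $\pi_1,\pi_2,\pi_3$, use the witness
$$x=p_\sigma+(e_\sigma-e_{\pi_3})/K_p.$$
Then $d(x,p_{\pi_3})=1+K_p$. Put $Y=x-p_{\sigma|2}$. Each of $x-p_\emptyset$, $x-p_{\pi_1}$ and $x-p_{\pi_2}$ equals $Y$ plus a signed sum of two or three vectors of the family that do not occur in $Y$. Its norm is therefore at least $\|Y+g+g'\|$, where $g,g'$ are any two distinct such vectors. This follows from disjointness of supports in the first case, and from symmetry and Jensen's inequality in the second. It remains to show $\|Y+g+g'\|\ge1+K_p$.

For $p\le7/4$, let $A=(1+2^{-1/p})^p$. Then $\|Y+g+g'\|^p=A+5/2$ and $(1+K_p)^p=2A$. The number $A$ increases with $p$ and is below $2.47$ at $p=7/4$, so the inequality holds.

For $p\ge4$, let $\beta=2+2^{1/p}\in[3,3.2]$. Then $(1+K_p)^p=\beta^p/2$, and $|Y|$ equals $\beta-1$ or $1$, each with probability $1/2$. Hence
$$\frac{\|Y+g+g'\|^p}{(1+K_p)^p}\ge\frac14\Big(1+\frac1\beta\Big)^p+\frac12\Big(1-\frac1\beta\Big)^p+\frac14\Big(\frac3\beta\Big)^p.$$
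For fixed $p\ge4$, the right side decreases in $\beta$ on $[3,3.2]$. So it is at least
$$\tfrac14(21/16)^p+\tfrac12(11/16)^p+\tfrac14(15/16)^p.$$
This exceeds $1.04$ at $p=4$. By monotonicity of power means, it exceeds $1$ for all $p\ge4$. Lemma 2 completes the proof. ∎

## 4 The Optimal Ratio in Euclidean Space

In this section, we show that Theorem 1 is not optimal in Euclidean space, and we determine the threshold. To hide a center among many points at pairwise distance $\sqrt2$, an adversary must place them near the boundary of another optimal ball. The center chosen for that ball then helps to cover the cluster of the hidden center. The threshold balances the distances to these two chosen centers.

For nonnegative $\rho,s,a,b,t$ with $\rho^2+s^2=1$ and $a^2+b^2+t^2=1$, put $W=\sqrt{(1+s)^2+1}$ and
$$D_1=1+2\rho^2+2\rho(a+b),\qquad D_2=4+2s+2\rho a+2tW.$$
Define $\kappa>0$ by
$$\kappa^2=\max_{\rho,s,a,b,t}\ \min\{D_1,D_2\}.\tag{3}$$

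**Lemma 3.** $2.4101<\kappa<2.4103$. In particular, $\kappa<1+\sqrt2$.

*Proof.* The choice $s=0.03$, $a=0.7365$, $t=0.0965$ gives $D_1,D_2>5.8089>2.4101^2$. For the upper bound, the Cauchy–Schwarz inequality in $(a,b,t)$ gives
$$0.9D_1+0.1D_2\le3.1+0.2s-1.8s^2+2\sqrt{1.83+0.02s-1.8s^2}.$$
Since $2\sqrt y\le1.353+y/1.353$, this is at most
$$5.8056+0.215s-3.13s^2\le5.8093<2.4103^2.\qquad∎$$

### 4.1 The Lower Bound

**Theorem 4.** In Euclidean space, ratio $\kappa-\epsilon$ requires $\Omega(\sqrt n)$ bits, even for $k=6$ and dimension $O(\epsilon^{-2}\log n)$. Moreover, $\tau(X)\ge\kappa$ for every infinite-dimensional normed space $X$.

*Proof.* Fix a maximizer of (3). Since $D_1>5.8$, we have $\rho>0$ and $a+b>1.4$, and hence $t<0.15$.

Take $L=4$ and orthonormal vectors $e_\sigma$. For $|\sigma|\le3$, set $p_\sigma=\sum_je_{\sigma|j}$. For a leaf, set
$$p_\sigma=p_{\sigma|3}+s\,e_{\sigma|3}+\rho\,e_\sigma.$$
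Each child is at distance $1$ from its parent.

Given a leaf $\sigma$ and siblings $\pi_1,\dots,\pi_4$, let $g=(1+s)e_{\sigma|3}-e_{\pi_3}$, so that $\|g\|=W$. Use the witness
$$x=p_\sigma+a\,e_\sigma-b\,e_{\pi_4}+t\,g/W.$$
We have $p_\sigma-p_{\pi_4}=\rho(e_\sigma-e_{\pi_4})$ and $p_\sigma-p_{\pi_3}=\rho e_\sigma+g$. Expanding gives
$$d(x,p_{\pi_4})^2=D_1,\qquad d(x,p_{\pi_3})^2=D_2,\qquad d(x,p_{\sigma|2})^2=D_2-1-2t/W.$$
For $z\in\{p_\emptyset,p_{\pi_1},p_{\pi_2}\}$, the vector $p_{\sigma|2}-z$ is orthogonal to $x-p_{\sigma|2}$ and has squared norm at least $2$. So $d(x,z)^2\ge D_2+1-2t/W\ge D_2$.

This is a $(4,N,\kappa)$-tree with at most $N^2$ witnesses per leaf, and Lemma 2 applies with $n=O(N^2)$. The tree and its witnesses consist of $N^{O(1)}$ points. The Johnson–Lindenstrauss lemma therefore reduces the dimension to $O(\epsilon^{-2}\log N)$ with distortion $1+\epsilon/3$. By Dvoretzky's theorem, the configuration also embeds in any infinite-dimensional $X$ with distortion arbitrarily close to $1$. ∎

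### 4.2 The Streaming Algorithm

We now give an $R$-test for $R=\kappa+\epsilon$. The key idea is to fill a slot only after collecting many points that are indistinguishable from its optimal center.

Let $q=\Theta(\epsilon^{-2})$ be a sufficiently large integer. Put $\delta=1/q$ and $H=k+10qk(kq+1)$. All constants in $O(\cdot)$ below are absolute. Define the rounded squared distance
$$[x,y]=\big\lfloor q\min\{d(x,y)^2,100\}\big\rfloor.$$
If $[x,y]=[z,y]$ and $d(z,y)\le9$, then $d(x,y)^2$ and $d(z,y)^2$ differ by less than $\delta$.

The test uses three notions.

- A *promise* $(o,\theta)$ on a slot $j$ asserts that $f_j$ will lie in $B(o,\theta)$.
- A point is *safe* if it lies within distance $R$ of a chosen center, or in $B(o,R-\theta)$ for some promise $(o,\theta)$.
- The test stores a set $Q$, together with guessed values of $[c_i,y]$ for every slot $i$ and every $y\in Q$. A point $x$ is a *candidate* for an open slot $i$ if it belongs to the group of that slot, lies in $B(o,\theta)$ for every promise on $i$, and satisfies $[x,y]=[c_i,y]$ for all $y\in Q$.

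Each open slot has a list. All lists are emptied whenever a slot is filled or a promise is made, but $Q$ is retained. An arriving point $x$ is processed in three steps.

1. **Collecting.** If $x$ is a candidate for some open slot, add it to $Q$ and read the values $[c_i,x]$ from the guess. The guess also says whether $x$ is the center $c_i$ of an open slot $i$ for which it is a candidate. If so, fill that slot with $x$. Otherwise, append $x$ to the list of the first slot for which it is a candidate.
2. **Filling.** If the list of a slot $i$ has $H$ points, the guess names a subset $T$ of the list and a point $f\in T$. Fill slot $i$ with $f$. The guess may also place the promise $(o,0.15)$ on another open slot, where $o$ is the centroid of $T$.
3. **Covering.** If $x$ is not safe, the guess names an open slot $j$. Make $x$ a *pivot* of $j$ and place the promise $(x,1)$ on $j$. If $j$ now has three pivots, also place the promise $(o,0.6)$ on $j$, where $o$ is their centroid.

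The test fails if an instruction cannot be carried out, if there are more than $3k$ pivots, or if $|Q|>(4k+1)kH+k$. At the end, it returns the chosen centers if all promises are kept, and fails otherwise. Every point is safe once it has been processed. So for every guess, a returned set is fair and has cost at most $R$.

For the rest of this section, assume that $r^*\le1$ and that the guess answers truthfully in Step 1. The next lemma specifies its choice in Step 2.

**Lemma 4.** Suppose that the list of slot $i$ has $H$ points, and write $c=c_i$. Then there are a subset $T\subseteq B(c,3)$ of the list with centroid $o$, a point $f\in T$, a slot $j$, and $\rho,s\ge0$ with $\rho^2+s^2=1$, such that:

1. The mean of $d(y,o)^2$ over $y\in T$ is $\rho^2$, and $d(o,c_j)\le s$.
2. Both $\|c-o\|^2$ and $\|f-o\|^2$ equal $\rho^2+O(\delta)$, and $\langle c-o,f-o\rangle=O(\delta)$.
3. Every optimal center $z\in B(o,4)$ satisfies $d(z,f)^2\le d(z,o)^2+1+O(\sqrt\delta)$.

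*Proof.* If $y$ precedes $y'$ in the list, then $[y',y]=[c,y]$. So the list points outside $B(c,3)$ are at pairwise distance at least $3$, and there are at most $k$ of them.

Classify each remaining point $y$ by the value $[c,y]$ and by an optimal center that covers it. There are at most $10qk$ classes, so some class contains a set $T$ of $kq+1$ points. Then $T\subseteq B(c_j,1)$ for some $j$. All squared distances between distinct members of $T\cup\{c\}$ equal $D+O(\delta)$, for a common $D\le9$.

Let $\rho^2$ be the mean of $d(y,o)^2$ over $T$. It is half the mean squared distance over $T\times T$, so $\rho^2=D/2+O(\delta)$. For every point $z$,
$$\frac1{|T|}\sum_{y\in T}d(y,z)^2=d(o,z)^2+\rho^2.\tag{4}$$
Taking $z=c_j$ shows that $\rho\le1$ and proves the first claim. Taking $z\in T\cup\{c\}$ gives $\|z-o\|^2=\rho^2+O(\delta)$. It follows that $\langle z-o,z'-o\rangle=O(\delta)$ for distinct members $z,z'$ of $T\cup\{c\}$. So the second claim holds for every $f\in T$.

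These estimates also show that the mean of any $q$ of the vectors $y-o$, with $y\in T$, has norm $O(\sqrt\delta)$. For each optimal center $z\in B(o,4)$, mark the $q$ points of $T$ with the smallest values of $\langle y-o,z-o\rangle$. The mean of these values is at least $-O(\sqrt\delta)$, so every other value satisfies the same bound. At most $kq$ points are marked in total. Let $f$ be an unmarked point. Then
$$d(z,f)^2=d(z,o)^2+\|f-o\|^2-2\langle f-o,z-o\rangle\le d(z,o)^2+1+O(\sqrt\delta).\qquad∎$$

In Step 2, let the guess choose $T$ and $f$ as in Lemma 4. Let it place the promise $(o,0.15)$ on slot $j$ exactly when $\rho>0.99$ and $j$ is open. In that case $d(o,c_j)\le s<0.15$, while $d(o,c_i)=\rho+O(\delta)$. Hence $j\ne i$, and $c_j$ satisfies the promise.

**Lemma 5.** Once slot $i$ has been filled in Step 1 or Step 2, every point of $B(c_i,1)$ is safe.

*Proof.* This is clear if the slot is filled with $c_i$. Otherwise, use the notation of Lemma 4 and let $x=c+v$ with $\|v\|\le1$. There are three cases.

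*Case 1: $\rho\le0.99$.* Then $d(c,f)^2=2\rho^2+O(\delta)<1.41^2$, so $d(x,f)<2.41<R$.

*Case 2: $\rho>0.99$ and slot $j$ is open.* Then $d(x,o)\le2+O(\delta)<R-0.15$, so the new promise makes $x$ safe.

*Case 3: $\rho>0.99$ and slot $j$ was filled earlier.* Let $T',o',f'$ be the set, centroid and point used to fill it. If it was filled with $c_j$ itself, take $T'=\{c_j\}$ and $o'=f'=c_j$. In either situation,
$$f'\in T'\subseteq B(c_j,3),\qquad d(o',c_j)\le1+O(\delta),$$
and the third claim of Lemma 4 holds for $o',f'$. Since $d(c,c_j)\le\rho+s+O(\delta)\le2$, we have $T'\subseteq B(c,5)$ and $d(c,o')\le4$.

The lists were emptied when slot $j$ was filled. So $T'$ was contained in $Q$ before any point of $T$ arrived, and
$$d(y,p)^2=d(c,p)^2+O(\delta)\qquad\text{for all }y\in T,\ p\in T'.$$
By (4) applied to $T'$, the same holds for $p=o'$. Averaging over $y\in T$ and using (4) again, we obtain for $p\in\{o',f'\}$
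$$d(c,p)^2=d(o,p)^2+\rho^2+O(\delta),\qquad d(f,p)^2=d(o,p)^2+\rho^2+O(\delta).\tag{5}$$

Put $g=o-f'$. Expanding (5) for $p=f'$ and using the second claim of Lemma 4 gives
$$\langle c-o,g\rangle=O(\delta),\qquad\langle f-o,g\rangle=O(\delta).$$
Next, combine (5) with the third claim of Lemma 4 for $o',f'$ and $z=c$:
$$\begin{aligned}\|g\|^2&=d(c,f')^2-\rho^2+O(\delta)\\&\le d(c,o')^2-\rho^2+1+O(\sqrt\delta)\\&=d(o,o')^2+1+O(\sqrt\delta)\ \le\ W^2+O(\sqrt\delta).\end{aligned}$$
The last step uses $d(o,o')\le d(o,c_j)+d(c_j,o')\le s+1+O(\delta)$.

Since $\rho>0.99$, the Gram–Schmidt process gives orthonormal vectors $u,e$ and a vector $\tilde g$ orthogonal to both, such that $c-o$, $f-o$ and $g$ are within $O(\delta)$ of $\rho u$, $\rho e$ and $\tilde g$, respectively. Set
$$a=|\langle v,u\rangle|,\qquad b=|\langle v,e\rangle|,\qquad t=\sqrt{1-a^2-b^2}.$$
Then $\langle v,\tilde g\rangle\le t\|\tilde g\|$. Using $1+\rho^2+W^2=4+2s$, we get
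$$d(x,f)^2=\|v+\rho u-\rho e\|^2+O(\delta)\le D_1+O(\delta),$$
$$d(x,f')^2=\|v+\rho u+\tilde g\|^2+O(\delta)\le D_2+O(\sqrt\delta).$$
By (3), one of these is at most $\kappa^2+O(\sqrt\delta)\le R^2$. ∎

**Theorem 5.** In Euclidean space of any dimension, fair $k$-center has a deterministic one-pass $(\kappa+\epsilon)$-approximation that stores $2^{\mathrm{poly}(k/\epsilon)}\log2\alpha$ points. Consequently, $\tau(\ell_2)=\kappa$.

*Proof.* We complete the guess and show that the test succeeds. In Step 3, let the guess name a slot $j$ with $d(x,c_j)\le1$. By Lemma 5, this slot is open.

Pivots are at pairwise distance more than $R-1>1.4$. So three pivots of slot $j$ have mean squared distance more than $1.4^2/3$ from their centroid $o$. By (4),
$$d(o,c_j)^2\le1-1.4^2/3<0.6^2.$$
Thus $c_j$ satisfies the promise $(o,0.6)$. After this promise, all of $B(c_j,1)\subseteq B(o,1.6)$ is safe. Hence no slot receives a fourth pivot.

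There are therefore at most $3k$ pivots and $k$ fillings, so the lists are emptied on at most $4k$ occasions. Between two such occasions, they receive at most $kH$ points. So $Q$ stays within its limit.

Every promise on a slot $i$ is satisfied by $c_i$. If slot $i$ is open when $c_i$ arrives, then $c_i$ is a candidate and fills it. So all slots are filled. Promises are placed only on open slots, and each new promise empties the lists. Hence the point that fills a slot satisfies every promise on that slot, and the test succeeds.

The number of stored points and the length of the guess are $\mathrm{poly}(k/\epsilon)$, and each promise is described by a set of stored points. Section 2.3 gives the algorithm after rescaling $\epsilon$. Theorem 4 gives the matching lower bound. ∎

## 5 Conclusion

A norm allows a bounded-memory, one-pass ratio below $3$ for fair $k$-center exactly when it satisfies a packing bound of the kind used in [15]. The gain $3-\tau(X)$ always lies between $2-K(X)$ and twice that value. The threshold equals $1+K_p$ in $\ell_p$ for $p\le7/4$ and $p\ge4$. In Euclidean space it equals $\kappa\approx2.4102$, the minimum over all infinite-dimensional spaces.

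Two questions remain open. For $p\in(7/4,4)\setminus\{2\}$, we only bound $\tau(\ell_p)$ between $\kappa$ and $1+K_p$. We also do not know whether ratio $\kappa+\epsilon$ is attainable with memory polynomial in $k$.
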